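# On the exact error probability of the 600-cell, the 120-cell, and arbitrary signal constellations

Claude

*Autonomous unpublished manuscript*

*Abstract*—One formula is derived for the exact symbol error probability, in white Gaussian noise, of all six regular convex polytopes in four dimensions, including the 600-cell and the 120-cell. It is a numerically stable single integral of a piecewise elementary function. A similar formula covers the Platonic solids. More generally, the error probability of minimum-distance detection for any finite $n$-dimensional constellation is reduced to at most $\lceil n/4\rceil$-fold integrals of elementary functions. It is also shown that cubes are the only regular convex polytopes whose error probability has a closed form in elementary functions and $Q$-functions.

## I. INTRODUCTION

THE 600-CELL and the 120-cell, with 120 and 600 vertices, are the largest regular convex polytopes (RCPs) in four dimensions, the signal space of dual-polarization optical links. Agrell and Karlsson [1] computed the exact symbol error probability (SEP) of a smaller RCP, the 24-cell, over the additive white Gaussian noise channel. Their result is an integral of a product of $Q$-functions over a half-line, and its proof uses coordinates particular to that polytope. They also collected the formulas for polygons, simplices, cubes, and crosspolytopes. For the icosahedron, dodecahedron, 600-cell, and 120-cell, they gave only the union bound. In this paper, we obtain the exact SEP in these four cases, which completes the list of RCPs. One formula (Theorem 4) covers all six four-dimensional RCPs, and it has finite limits and no special functions in the integrand.

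The model for such formulas is Craig's integral for planar constellations [2]. Simon [3] found integrals of the same type for $Q^3$ and $Q^4$, and hence for cubes up to dimension four. Khabbazian *et al.* [4] reduced the SEP of three-dimensional constellations to single integrals involving the error function. In any dimension, Rajan and Tepedelenlioğlu [5] showed that the SEP is a power of the signal-to-noise ratio times a Laplace transform. General Gaussian probabilities of polyhedra can be reduced to about $n/2$ integrations by Plackett's method [6].

We show that $\lceil n/4\rceil$ integrations of an elementary function suffice (Theorem 1). Thus, a single-integral formula does not depend on symmetry. It exists for every four-dimensional constellation, and for bit as well as symbol errors. If $Q$ is admitted in the integrand, as in [1], the same holds in five dimensions. The first step of the proof is a decomposition into orthoschemes, an idea that goes back to Schläfli and was applied to Gaussian integrals in [7], [8]. Related alternating sums appear in [9]. The second step, an explicit Craig-type kernel for each term, is to our knowledge new. A comparable depth reduction for volumes of hyperbolic orthoschemes is due to Rudenko [10].

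Finally, we prove two limits on further simplification (Theorem 5). Unless an $n$-dimensional RCP is a cube, its SEP has no closed form in $Q$-functions, or even in normal distribution functions of fewer than $n$ variables with fixed correlations. For $n\ge5$, no RCP has a piecewise elementary Craig-type kernel.

## II. NOTATION AND POLYTOPE PARAMETERS

A constellation is a finite subset of $\mathbb R^n$ with unit average energy. Let $\gamma=E_s/N_0$ and $a\triangleq\sqrt{2\gamma}$. When $\boldsymbol v$ is transmitted, a minimum-distance detector observes $a\boldsymbol v+\boldsymbol Z$, where $\boldsymbol Z$ has the standard Gaussian distribution $\mu_n$. It decides in favor of a point with Voronoi cell $\Omega$ with probability $\mu_n(aK)$, where $K=\Omega-\boldsymbol v$. Symbol and bit error probabilities are linear combinations of these transition probabilities. We write $f$ for the scalar standard Gaussian density and $Q(x)\triangleq\int_x^\infty f(t)dt$.

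For positive numbers $h_1,\ldots,h_k$, let $s_j\triangleq h_1^2+\cdots+h_j^2$ and

$$U_k=U(h_1,\ldots,h_k;a)\triangleq\int_{a\le t_1\le\cdots\le t_k}\prod_{j=1}^k h_jf(h_jt_j)\,dt_j,\tag{1}$$

with $U_0\triangleq1$. For $2j+1\le k$ and $x\ge s_{2j+1}$, define

$$\alpha_j(x)\triangleq\arctan\left(\frac{h_{2j}}{h_{2j+1}}\sqrt{\frac{x-s_{2j+1}}{x-s_{2j-1}}}\right),\tag{2}$$

whose derivative is

$$\alpha_j'(x)=\frac{h_{2j}h_{2j+1}}{2(x-s_{2j})\sqrt{(x-s_{2j-1})(x-s_{2j+1})}}.\tag{3}$$

Let $m=\lfloor(k-1)/2\rfloor$, and let $c_k=1$ for odd $k$ and $c_k=1/2$ for even $k$. The *kernel* $\omega_k$ is zero below $s_k$, and for $x_0\ge s_k$ it is

$$\omega_k(x_0)\triangleq\frac{c_k}{(2\pi)^m}\int_{s_k\le x_m\le\cdots\le x_1\le x_0}\prod_{j=1}^m\alpha_j'(x_j)\,dx_j.\tag{4}$$

On their supports, the first four kernels are

$$\omega_1=1,\quad\omega_2=\frac12,\quad\omega_3=\frac{\alpha_1(x)}{2\pi},\quad\omega_4=\frac{\alpha_1(x)-\alpha_1(s_4)}{4\pi}.\tag{5}$$

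An RCP with Schläfli symbol $\{p,q,r,\ldots\}$ has $M$ vertices and $A$ edges at each vertex. Let $2\theta_k$ be the angle that an edge of a $k$-face subtends at the center of that face. Then $\theta_1=\pi/2$, $\theta_2=\pi/p$, and [11]

$$\cos\theta_3=\frac{\cos(\pi/p)}{\sin(\pi/q)},\qquad\cos\theta_4=\frac{\cos(\pi/p)\sin(\pi/r)}{\sqrt{\sin^2(\pi/r)-\cos^2(\pi/q)}}.\tag{6}$$

The values are listed in Table I.

TABLE I
THE RCPS IN THREE AND FOUR DIMENSIONS.

| RCP | Symbol | $M$ | $A$ | $\sin^2\theta_3$ | $\sin^2\theta_4$ |
|---|---|---|---|---|---|
| tetrahedron | $\{3,3\}$ | 4 | 3 | $2/3$ | |
| octahedron | $\{3,4\}$ | 6 | 4 | $1/2$ | |
| cube | $\{4,3\}$ | 8 | 3 | $1/3$ | |
| icosahedron | $\{3,5\}$ | 12 | 5 | $(5-\sqrt5)/10$ | |
| dodecahedron | $\{5,3\}$ | 20 | 3 | $(3-\sqrt5)/6$ | |
| 4-simplex | $\{3,3,3\}$ | 5 | 4 | $2/3$ | $5/8$ |
| 4-crosspolytope | $\{3,3,4\}$ | 8 | 6 | $2/3$ | $1/2$ |
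| 4-cube | $\{4,3,3\}$ | 16 | 4 | $1/3$ | $1/4$ |
| 24-cell | $\{3,4,3\}$ | 24 | 8 | $1/2$ | $1/4$ |
| 600-cell | $\{3,3,5\}$ | 120 | 12 | $2/3$ | $(3-\sqrt5)/8$ |
| 120-cell | $\{5,3,3\}$ | 600 | 4 | $(3-\sqrt5)/6$ | $(7-3\sqrt5)/16$ |

## III. ARBITRARY CONSTELLATIONS

Let $K\subseteq\mathbb R^n$ be a full-dimensional convex polyhedron, possibly unbounded. For a face $G$ of $K$, let $\boldsymbol o(G)$ be the projection of the origin onto the affine hull $\operatorname{aff}G$. Let $\tau(G)$ be the fraction of a small ball in $\operatorname{aff}G$, centered at $\boldsymbol o(G)$, that lies in $G$. For a vertex, $\tau=1$.

A *chain* is a sequence $K=K_0\supset K_1\supset\cdots\supset K_k$ in which each $K_j$ is a facet of $K_{j-1}$. Let $b_j$ be the signed distance from $\boldsymbol o(K_{j-1})$ to $\operatorname{aff}K_j$, positive when this point lies on the same side as $K_{j-1}$. Chains with some $b_j=0$ are discarded.

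*Theorem 1:* For $a>0$,

$$\mu_n(aK)=\sum_{k=0}^n(-1)^k\sum_{K_0\supset\cdots\supset K_k}\operatorname{sgn}(b_1\cdots b_k)\,\tau(K_k)\,U(|b_1|,\ldots,|b_k|;a),\tag{7}$$

and for $k\ge1$ and $a\ge0$,

$$U(h_1,\ldots,h_k;a)=\frac1\pi\int_0^{\pi/2}\omega_k\!\left(\frac{s_1}{\sin^2\theta}\right)\exp\left(-\frac{\gamma s_1}{\sin^2\theta}\right)d\theta.\tag{8}$$

Consequently, every transition probability of an $n$-dimensional constellation is a constant plus a finite linear combination, with coefficients independent of $\gamma$, of at most $\lceil n/4\rceil$-fold integrals of elementary functions. If one factor $Q(\cdot)$ is admitted in each integrand, $\lceil(n-1)/4\rceil$ integrations suffice.

*Proof:* Let $f_n$ be the density of $\mu_n$. We have $\mu_n(aK)=\int_Ka^nf_n(a\boldsymbol y)d\boldsymbol y$ and

$$\frac{\partial}{\partial a}\big[a^nf_n(a\boldsymbol y)\big]=\operatorname{div}_{\boldsymbol y}\big[a^{n-1}f_n(a\boldsymbol y)\,\boldsymbol y\big].$$

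On a facet $G$, the outward normal component of $\boldsymbol y$ is the signed distance $b_G$. The divergence theorem therefore gives

$$\frac{d}{da}\mu_n(aK)=\sum_Gb_Gf(ab_G)\,\mu_{n-1}\big(a(G-\boldsymbol o(G))\big).$$

Since $\mu_n(aK)\to\tau(K)$ as $a\to\infty$,

$$\mu_n(aK)=\tau(K)-\sum_G\int_a^\infty b_Gf(tb_G)\,\mu_{n-1}\big(t(G-\boldsymbol o(G))\big)dt.$$

Induction on $n$ now proves (7).

For $k=1$, (8) is Craig's formula for $Q(h_1a)$ [2]. For $k=2$,

$$U_2=\Pr\{Z_1\ge ah_1,\ Z_2/h_2\ge Z_1/h_1\}.$$

With $(Z_1,Z_2)=\rho(\sin\theta,\cos\theta)$, this event is $\rho\ge ah_1/\sin\theta$ and $0<\theta\le\arctan(h_1/h_2)$. The last inequality means $s_1/\sin^2\theta\ge s_2$, so integration over $\rho$ gives (8).

For $k\ge3$, assume (8) for $(h_3,\ldots,h_k)$, whose kernel we call $\tilde\omega$. The substitution $y=h_3^2/\sin^2\theta$ gives, for $t\ge0$,

$$U(h_3,\ldots,h_k;t)=\int_{h_3^2}^\infty e^{-t^2y/2}\,d\nu(y),\qquad d\nu(y)=\frac{h_3\,\tilde\omega(y)\,dy}{2\pi y\sqrt{y-h_3^2}}.$$

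We insert this in (1) with $t=t_2$ and absorb the exponential into $f(h_2t_2)$. All integrands are nonnegative, so the order of integration may be changed, and

$$U_k=\int\frac{h_2}{\sqrt{h_2^2+y}}\;U\Big(h_1,\sqrt{h_2^2+y};\,a\Big)\,d\nu(y).$$

By the case $k=2$, the last $U$ has kernel $1/2$ for $x_0\ge s_2+y$ and zero otherwise. Putting $x_1=s_2+y$ and using (3), we find that $U_k$ has the form (8) with kernel

$$\frac1{2\pi}\int_{s_3\le x_1\le x_0}\tilde\omega(x_1-s_2)\,\alpha_1'(x_1)\,dx_1.$$

This equals (4), which proves (8).

To count integrations, fix the even-numbered variables in (4). Each odd-numbered variable $x_j$ then ranges independently over $[x_{j+1},x_{j-1}]$, where $x_{m+1}\triangleq s_k$. It contributes the elementary factor $\alpha_j(x_{j-1})-\alpha_j(x_{j+1})$. Together with $\theta$, there remain $1+\lfloor m/2\rfloor=\lceil k/4\rceil$ variables.

For the last claim, $U_1=Q(h_1a)$ needs no integration. For $k\ge2$, apply the preceding representation to $U(h_2,\ldots,h_k;t_1)$ in (1) and use

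$$\int_a^\infty h_1f(h_1t)e^{-t^2y/2}dt=\frac{h_1}{\sqrt{s_1+y}}\,Q\big(a\sqrt{s_1+y}\big).\qquad\square$$

The coefficient $\tau(G)$ is 0 or 1 unless $\boldsymbol o(G)$ lies on the relative boundary of $G$, in which case it is a solid angle. A transmitted point never lies on the boundary of a Voronoi cell. For $n\le4$, therefore, only angles in at most three dimensions occur, and these are elementary.

For RCPs and some other polytopes, all signs and angles in (7) can be determined at once.

*Theorem 2:* Let the constellation be the vertex set of a convex $n$-polytope inscribed in the unit sphere. Assume that every face, including the polytope itself, contains its circumcenter in its relative interior. Then the error probability given the vertex $\boldsymbol v$ is

$$\sum_{k=1}^n(-1)^{k-1}\sum_{\{\boldsymbol v\}=F_0\subset\cdots\subset F_k}U(h_1,\ldots,h_k;a),\tag{9}$$

where $F_j$ runs through the $j$-faces and $s_j$ is the squared circumradius of $F_j$.

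*Proof:* The Voronoi cell of $\boldsymbol v$ is the normal cone of the polytope at $\boldsymbol v$. Its faces are the normal cones $N(F)$ of the faces $F\ni\boldsymbol v$, with inclusions reversed. The projection of $\boldsymbol v$ onto the span of $N(F)$ is the point of $\operatorname{aff}F$ nearest the origin, which is the circumcenter $\boldsymbol c(F)$.

The facets of $N(F)$ are the cones $N(G)$ for which $F$ is a facet of $G$. The corresponding inequality is $\langle\boldsymbol y,\boldsymbol w\rangle\ge0$, where $\boldsymbol w$ is an outward normal of $F$ within $G$. As $\boldsymbol c(G)$ is interior to $G$, we may take $\boldsymbol w=\boldsymbol c(F)-\boldsymbol c(G)$. This vector is orthogonal to $\boldsymbol c(G)$, so $\langle\boldsymbol c(F),\boldsymbol w\rangle=\|\boldsymbol w\|^2>0$.

Hence, in (7), every $\tau$ equals 1 and $b_j=\|\boldsymbol c(F_{j-1})-\boldsymbol c(F_j)\|>0$. By Pythagoras' theorem, $b_1^2+\cdots+b_j^2=\|\boldsymbol v-\boldsymbol c(F_j)\|^2$. Subtracting (7) from 1 gives (9). □

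In an RCP, all $j$-faces are congruent, $s_j=s_1/\sin^2\theta_j$, and $s_n=1$. Let $m_k$ be the number of terms in the inner sum of (9), so that $m_1=A$. The SEP is then

$$P=\sum_{k=1}^n(-1)^{k-1}m_kU_k=\frac A\pi\int_0^{\pi/2}\kappa(\theta)E(\theta)\,d\theta,\tag{10}$$

where

$$E(\theta)\triangleq\exp\left(-\gamma\frac{\sin^2\theta_n}{\sin^2\theta}\right),\qquad\kappa(\theta)\triangleq\sum_{k=1}^n(-1)^{k-1}\frac{m_k}{A}\,\omega_k\!\left(\frac{s_1}{\sin^2\theta}\right).$$

The $k$th term of $\kappa$ vanishes for $\theta>\theta_k$. The first term alone gives the union bound.

## IV. TWO- AND THREE-DIMENSIONAL RCPs

For a polygon, $m_1=m_2=2$. Thus $\kappa$ is 1 above $\pi/M$ and $1/2$ below, which is Craig's result for phase-shift keying [2].

For $n\ge3$, we need the function

$$\alpha(\theta)\triangleq\begin{cases}\arccos\dfrac{\cos(\pi/q)\cos\theta}{\sqrt{\sin^2(\pi/p)-\sin^2\theta}},&0\le\theta\le\theta_3,\\[2mm]0,&\theta>\theta_3.\end{cases}\tag{11}$$

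*Theorem 3:* The SEP of the Platonic solid $\{p,q\}$ is

$$P=\frac q\pi\int_{\pi/p}^{\pi/2}E(\theta)\,d\theta+\frac q{\pi^2}\int_0^{\theta_3}\alpha(\theta)E(\theta)\,d\theta.\tag{12}$$

*Proof:* Let $x=s_1/\sin^2\theta$ with $\theta\le\theta_3$. From (2),

$$\cos^2\alpha_1(x)=\frac{s_3-s_2}{s_3-s_1}\cdot\frac{x-s_1}{x-s_2},\qquad\frac{x-s_1}{x-s_2}=\frac{\sin^2\theta_2\cos^2\theta}{\sin^2\theta_2-\sin^2\theta}.$$

The second identity at $\theta=\theta_3$, together with (6), shows that $(s_3-s_2)/(s_3-s_1)=\cos^2(\pi/q)/\sin^2\theta_2$. Therefore, for every RCP with $n\ge3$,

$$\alpha_1(s_1/\sin^2\theta)=\alpha(\theta),\qquad0<\theta\le\theta_3.\tag{13}$$

For a Platonic solid, $m_1=q$ and $m_2=m_3=2q$. By (5), $\kappa$ is 1 on $(\pi/p,\pi/2)$, zero on $(\theta_3,\pi/p)$, and $\alpha/\pi$ on $(0,\theta_3)$. □

The icosahedron and the dodecahedron are the cases $\{3,5\}$ and $\{5,3\}$. Both terms of (12) are positive, so no cancellation occurs at any $\gamma$.

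## V. FOUR-DIMENSIONAL RCPs

The next theorem extends [1, Theorem 3] from the 24-cell to all six polytopes.

*Theorem 4:* Let $g(\theta)\triangleq1-r/2+r\alpha(\theta)/\pi$. The SEP of the RCP $\{p,q,r\}$ is

$$P=\frac A\pi\int_{\pi/p}^{\pi/2}E(\theta)\,d\theta+\frac A\pi\int_{\theta_4}^{\pi/p}g(\theta)E(\theta)\,d\theta+\frac A{2\pi}\int_0^{\theta_4}g(\theta)E(\theta)\,d\theta.\tag{14}$$

Each integrand has constant sign. For every $\gamma\ge0$, the absolute values of the three terms add up to at most $4P$.

*Proof:* An edge lies in $r$ two-dimensional faces, and each of these lies in two facets. Hence $m_2=Ar$ and $m_3=m_4=2Ar$. By (5) and (13), $\kappa=1$ on $(\pi/p,\pi/2)$ and $\kappa=g$ on $(\theta_4,\pi/p)$.

Inserting (6) in (11) gives $\cos\alpha(\theta_4)=\sin(\pi/r)$, so

$$g(\theta)=\frac r\pi\big(\alpha(\theta)-\alpha(\theta_4)\big).\tag{15}$$

The fourth term of $\kappa$ therefore equals $-g/2$ on $(0,\theta_4)$, which proves (14).

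Since $\alpha$ is nonincreasing by (3) and (13), (15) shows that $g\le0$ above $\theta_4$ and $g\ge0$ below. Write (14) as $P=I_1-I_2+I_3$ with $I_j\ge0$. The bound $I_1+I_2+I_3\le4P$ follows if $I_2\le3I_1/5$. Because $E(\theta)\le E(\pi/p)$ in $I_2$ and $E(\theta)\ge E(\pi/p)$ in $I_1$, the ratio $I_2/I_1$ is largest at $\gamma=0$. There,

$$\frac{I_2}{I_1}\le\left(\frac r2-1\right)\frac{\pi/p-\theta_4}{\pi/2-\pi/p},$$

which by Table I is at most $1/2$ except for the 600-cell.

For the 600-cell at $\gamma=0$, we have $I_1=2$, $P=119/120$, and $\theta_4=\pi/10$. Also $\alpha(0)=\arccos(1/\sqrt3)<\pi/3$, so $g<1/6$ and $I_3<1/10$. Thus $I_2=I_1+I_3-P<6/5$. □

The subtraction in (14) thus costs at most two bits of precision. Moreover, $\gamma$ enters (12) and (14) only through the exponential $E$. For coherent detection under flat fading common to all dimensions, the average SEP is obtained by replacing $E(\theta)$ with the moment generating function of $\gamma$ at $-\sin^2\theta_n/\sin^2\theta$.

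## VI. HIGHER-DIMENSIONAL POLYTOPES

For $5\le k\le8$ and $x\ge s_k$, the kernels are

$$\omega_k(x)=\frac{c_k}{4\pi^2}\int_{s_k}^x\big(\alpha_1(x)-\alpha_1(y)\big)\,\alpha_2'(y)\,\eta_k(y)\,dy,$$

where $\eta_5=\eta_6=1$ and $\eta_k(y)=(\alpha_3(y)-\alpha_3(s_k))/(2\pi)$ for $k=7,8$. Double integrals therefore suffice up to eight dimensions.

As an example, the 240 minimal vectors of the lattice $E_8$ are the vertices of Gosset's polytope [11]. Its proper faces are regular and its center is interior, so Theorem 2 applies. For $k=1,\ldots,6$, its $k$-faces are simplices with $s_k=k/(2k+2)$, and they number 6720, 60480, 241920, 483840, 483840, and 207360. Its facets are 17280 simplices and 2160 crosspolytopes. A $k$-simplex contains $(k+1)!$ complete chains of faces and a 7-crosspolytope contains $2^7\,7!$. Dividing the resulting counts by 240 gives

$$\begin{aligned}P_{E_8}={}&56U_1-1512U_2+24192U_3-241920U_4+1451520U_5-4354560U_6\\&+2903040\,(U_7^{\rm s}-U_8^{\rm s})+5806080\,(U_7^{\rm cp}-U_8^{\rm cp}).\end{aligned}$$

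Here $s_7=7/16$ in $U^{\rm s}$, $s_7=1/2$ in $U^{\rm cp}$, and $s_8=1$.

It was asked in [5] which constellations in more than two dimensions have a completely monotone SEP, and the three-dimensional cube was given as an example. For RCPs, (10) provides the answer.

*Corollary 1:* The SEP of an $n$-dimensional RCP is completely monotone in $\gamma$ if and only if $n\le3$.

*Proof:* With $x=s_1/\sin^2\theta$, (10) is a Laplace transform. By Bernstein's theorem and the uniqueness of this transform, $P$ is completely monotone exactly when $\kappa\ge0$ almost everywhere. This holds for $n\le3$ by Section IV. For $n\ge4$, an edge lies in at least $n-1\ge3$ two-dimensional faces, so $\kappa=1-m_2/(2A)<0$ on $(\theta_3,\theta_2)$. □

## VII. LIMITS OF FURTHER SIMPLIFICATION

Let $\Phi_R$ be the multivariate normal distribution function with a constant, nonsingular correlation matrix $R$, extended to an entire function. We say that a function of $z$ has *order at most $k$* if, on some disc, it lies in a field of meromorphic functions built from $\mathbb C(z)$ in finitely many steps. Each step adjoins one of the following, with $u,u_1,\ldots,u_j$ in the current field:

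- an element algebraic over the current field;
- $e^u$ or $\log u$;
- $\Phi_R(u_1,\ldots,u_j)$ with $j\le k$.

Order 0 means elementary. Order at most 1 means a closed form in elementary functions and $Q$-functions, nested in any way. The SEP $1-(1-Q(a/\sqrt n))^n$ of the $n$-cube is of this kind.

*Theorem 5:* Consider an RCP of dimension $n\ge2$.

(i) If it is not the $n$-cube, its SEP has order exactly $n$ as a function of $a$.

(ii) If $n\ge5$, its SEP cannot be written in the form (10) with a piecewise elementary $\kappa$ independent of $\gamma$.

The proof uses derivations, in the tradition of [12] and of Liouville-type theorems for special functions [13]. We rely on three classical facts.

- *Liouville's theorem* [14]: $Q$ is not elementary.
- *Ostrowski's theorem* [15]: if antiderivatives of elements of a differential field, taken in an extension with the same constants, are algebraically dependent over that field, then a nontrivial constant linear combination of them lies in the field.
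- If an element has no antiderivative in a differential field, adjoining one as an indeterminate creates no new constants [16].

We also need a linear system for $\Phi_R$, a variant of the one in [17]. For $S,T\subseteq\{1,\ldots,j\}$, let $Y_{ST}(\boldsymbol z)$ be the marginal distribution function of the coordinates in $T$, differentiated once in each $z_i$ with $i\in S$. The marginal for $T=\emptyset$ is 1. Then $Y_{ST}=0$ unless $S\subseteq T$, and $Y_{SS}$ is a Gaussian density. For $i\notin S$, $\partial Y_{ST}/\partial z_i=Y_{S\cup\{i\},T}$. For $i\in S$, conditioning on the coordinates in $S$ gives

$$\frac{\partial Y_{ST}}{\partial z_i}=-(R_{SS}^{-1}\boldsymbol z_S)_i\,Y_{ST}-\sum_{l\notin S}(R_{lS}R_{SS}^{-1})_i\,Y_{S\cup\{l\},T}.$$

Thus $Y$ is invertible and $\partial Y/\partial z_i=C_iY$ with polynomial matrices $C_i$. Both $Y$ and the $C_i$ belong to the algebra $\mathcal A$ of matrices whose $(S,T)$ entry vanishes unless $S\subseteq T$.

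Whenever a construction adjoins $\Phi_R(\boldsymbol u)$, we adjoin all entries of $Y(\boldsymbol u)$. This takes only exponentials and antiderivatives, namely the $Y_{SS}$ followed by the ratios $Y_{ST}/Y_{SS}$ in order of increasing $|T\setminus S|$.

Now let $\mathbb F\supseteq\mathbb C(z)$ be a field of meromorphic functions closed under $\partial=d/dz$. Extend it by finitely many algebraic elements, exponentials, and antiderivatives. Then adjoin missing antiderivatives as indeterminates, by transfinite induction, until every element has one. The result is a differential field $\mathbb K$ with constants $\mathbb C$. Let $\mathfrak g$ be the Lie algebra of derivations of $\mathbb K$ that vanish on $\mathbb C(z)$ and commute with $\partial$. Put $\mathfrak g_1=[\mathfrak g,\mathfrak g]$ and $\mathfrak g_{k+1}=[\mathfrak g_k,\mathfrak g_1]$.

*Lemma 1:* (a) Every derivation of $\mathbb F$ that vanishes on $\mathbb C(z)$ and commutes with $\partial$ extends to an element of $\mathfrak g$.

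(b) If $\mathbb K$ contains the construction of a function of order at most $k$, then $\mathfrak g_{k+1}$ annihilates that function.

*Proof:* (a) We extend the derivation $D$, with values in $\mathbb K$, one generator $t$ at a time. If $t$ is algebraic, the extension is unique. Otherwise $Dt$ may be chosen freely. We take $Dt=t\,Du$ if $t=e^u$, and we take an antiderivative of $Du$ if $t'=u$. In each case, the derivation $[\partial,D]$ vanishes on the previous field and on $t$, so it remains zero.

(b) Consider a step that adjoins $Y=Y(\boldsymbol u)$. For any derivation $D$ of $\mathbb K$ over $\mathbb C$, define $B(D)\in\mathcal A$ by

$$DY=\Big(\sum_iC_i(\boldsymbol u)\,Du_i\Big)Y+Y\,B(D).\tag{16}$$

Equality of the mixed partial derivatives of $Y(\boldsymbol z)$ gives $\partial C_l/\partial z_i-\partial C_i/\partial z_l=[C_i,C_l]$. Applying (16) twice and using this identity, we obtain

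$$B([D_1,D_2])=[B(D_1),B(D_2)]+D_1B(D_2)-D_2B(D_1).\tag{17}$$

By the chain rule, $B(\partial)=0$. Hence (17) with $D_1=\partial$ shows that $B(D)$ is constant for $D\in\mathfrak g$. By (17) again, $B$ preserves brackets on $\mathfrak g$.

Commutators in $\mathcal A$ have zero diagonal, and any product of $j+1$ matrices in $\mathcal A$ with zero diagonal vanishes. Since $j\le k$, it follows that $B=0$ on $\mathfrak g_{k+1}$. For $D\in\mathfrak g_{k+1}$, therefore, $D\boldsymbol u=0$ implies $DY=0$.

The same argument for the $1\times1$ matrix $e^u$ gives $De^u=e^uDu$ for $D\in\mathfrak g_1$, which handles both exponentials and logarithms. A derivation that vanishes on a field also vanishes on its algebraic extensions. Induction over the steps proves (b). □

*Proof of Theorem 5:* (i) By (1), $U_k$ is a nonsingular $k$-variate normal distribution function evaluated at $(-h_1a,0,\ldots,0)$. By (10), $P$ thus has order at most $n$, and it suffices to show that $U_n$ does not have order at most $n-1$.

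We first check that $h_j\ne h_1$ for all $j\ge2$. We have

$$h_j^2/h_1^2=\sin^{-2}\theta_j-\sin^{-2}\theta_{j-1}.$$

For $j=2$ this is $\cot^2(\pi/p)$, and only cubes have $p=4$. For simplices it is $2/(j(j+1))$. For crosspolytopes with $n\ge3$ it is the same when $j<n$, and $2/n$ when $j=n$. For the five remaining RCPs and $j\ge3$, Table I shows that it is $1/6$, $2/3$, or at least 2.

Let $\mathbb F_0$ be generated over $\mathbb C(a)$ by the functions $f(h_ja)$. The exponentials $e^{-\lambda a^2/2}$, $\lambda\in\mathbb R$, are linearly independent over $\mathbb C(a)$. The rule $\Delta e^{-\lambda a^2/2}=\lambda e^{-\lambda a^2/2}$ therefore defines a derivation $\Delta$ of $\mathbb F_0$ over $\mathbb C(a)$, and $\Delta$ commutes with $\partial$.

Let $c$ run through the distinct values of the $h_j$. The functions $Q(ca)$ are algebraically independent over $\mathbb F_0$. Otherwise, by Ostrowski's theorem, a nontrivial combination of the $f(ca)$ would have an antiderivative in $\mathbb F_0$. These functions are eigenvectors of $\Delta$ with distinct eigenvalues $c^2$, so a polynomial in $\Delta$ would isolate one of them, contradicting Liouville's theorem.

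On $\mathbb F=\mathbb F_0(\{Q(ca)\})$, set $\Delta Q(ca)=c^2Q(ca)$, and define two derivations over $\mathbb F_0$,

$$X_1=\frac{\partial}{\partial Q(h_1a)},\qquad X_2=\sum_{c\ne h_1}\frac{\partial}{\partial Q(ca)}.$$

All three commute with $\partial$.

Suppose that $U_n$ has order at most $n-1$. Choose $\mathbb K$ to contain its construction and all the iterated antiderivatives $U(h_i,\ldots,h_j;a)$. Extend the three derivations by Lemma 1(a), and put $D_i=[X_i,\Delta]\in\mathfrak g_1$. Then $D_i$ vanishes on $\mathbb F_0$, and $D_iQ(ca)=c^2X_iQ(ca)$.

Let $W$ be the upper triangular $(n+1)\times(n+1)$ matrix with unit diagonal and $W_{i,j+1}=U(h_i,\ldots,h_j;a)$ for $i\le j$. It satisfies $W'=HW$, where the only nonzero entries of $H$ are $H_{i,i+1}=-h_if(h_ia)$. If $D\in\mathfrak g$ vanishes on $\mathbb F_0$, then $(W^{-1}DW)'=0$. The map $D\mapsto W^{-1}DW$ therefore preserves brackets of such derivations.

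The images $B_1$ and $B_2$ of $D_1$ and $D_2$ are strictly upper triangular, with superdiagonals $(h_1^2,0,\ldots,0)$ and $(0,h_2^2,\ldots,h_n^2)$. Consider

$$D=[\cdots[[D_1,D_2],D_2],\ldots,D_2]\in\mathfrak g_n,$$

with $n-1$ copies of $D_2$. Its image is zero outside the upper right corner, and only the product $B_1B_2^{n-1}$ contributes to that corner. Hence $DU_n=h_1^2\cdots h_n^2\ne0$, which contradicts Lemma 1(b).

(ii) By the uniqueness of the Laplace transform, $P$ determines $\kappa$ almost everywhere. Regard $\kappa$ as a function of $x=s_1/\sin^2\theta$ on $(s_5,s_6)$, with $s_6=\infty$ if $n=5$. By (4) and (5), it is an elementary function plus a nonzero multiple of

$$J(x)=\int_{s_5}^x\alpha_2(y)\,\alpha_1'(y)\,dy.$$

It suffices to show that $J$ is not elementary on any subinterval.

Let $\mathbb F_0=\mathbb C(x,\alpha_1',\alpha_2')$, which by (3) is a field of algebraic functions. At $x=s_2$, $\alpha_1'$ has a simple pole and $\alpha_2'$ is regular, while the reverse holds at $x=s_4$. Derivatives of algebraic functions have no residues, so no nontrivial combination of $\alpha_1$ and $\alpha_2$ lies in $\mathbb F_0$. By Ostrowski's theorem, they are algebraically independent over $\mathbb F_0$. The derivations $X_i=\partial/\partial\alpha_i$ of $\mathbb F=\mathbb F_0(\alpha_1,\alpha_2)$ commute with $\partial$.

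If $J$ were elementary, we could choose $\mathbb K$ to contain its construction and extend $X_1$ and $X_2$ by Lemma 1(a). From $J'=\alpha_2\alpha_1'$, both $X_1J$ and $X_2J-\alpha_1$ are constant. Hence $[X_1,X_2]J=1$, which contradicts Lemma 1(b) with $k=0$. □

In particular, the integral in [1, Theorem 3] cannot be evaluated in terms of $Q$-functions, and neither can (12) or (14) except for the cubes. Part (ii) concerns the form (10) only. Single integrals containing powers of $Q$ exist for the simplex and the crosspolytope in every dimension [1], and we do not claim that $\lceil n/4\rceil$ is the smallest possible number of integrations in general.
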